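\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Qm}{\widehat{\mathbb{Q}}_m}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\hF}{\widehat F}
\newcommand{\hg}{\widehat g}
\newcommand{\ha}{\widehat a}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mmd}{\operatorname{MMD}}
\newcommand{\gap}{\operatorname{gap}}

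\title{Computing Minimum MMD Estimators without Gradient Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum maximum mean discrepancy (MMD) estimators are robust and need no likelihood, but computing one is a non-convex problem. Kang et al.\ (2026) proved that a preconditioned gradient descent (PGD) scheme asymptotically attains the global minimum, provided that a gradient-dominance condition and a projection-residual condition hold along its trajectory, and that the sample size $m$ grows fast enough with the number of iterations $T$. We strengthen this theorem in three ways. First, for the Gaussian kernel, the gradient-dominance condition can be deleted whenever the model distributions have a uniformly non-trivial absolutely continuous part. This rests on a new \L{}ojasiewicz-type inequality for the MMD. Second, under the two original conditions, suitable step sizes and ridge parameters give an excess squared MMD of order $T^{-2}+m^{-1}$ for all $T$ and $m$. Third, both conditions can be deleted for models that are identified by finitely many cumulants with a convex range. For these models, PGD with a decreasing lengthscale has error of order $e^{-cT}+m^{-1}$ from every initialization, even when a small fraction of the data is contaminated.
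\end{abstract}

\section{Introduction}

Let $\{\Pb_\theta:\theta\in\Theta\}$, with $\Theta\subseteq\R^p$, be a family of distributions on $\R^d$, and suppose that we observe $m$ independent draws from an unknown distribution $\Qb$. Minimum MMD estimation \citep{briol2019} fits the model by minimizing
\[
F(\theta):=\mmd_\ell^2(\Pb_\theta,\Qb),\qquad F^\ast:=\inf_{\theta\in\Theta}F(\theta),
\]
where $\ell$ is the lengthscale of a kernel. The method only needs simulations from the model, and it tolerates outliers \citep{cherief2022}. These guarantees concern a global minimizer, however, and $F$ is seldom convex.

The most general optimization guarantee that we know of is Theorem~4.6 of \citet{kang2026}; see also \citet{chen2026}. It states that a preconditioned gradient descent (PGD) scheme with a decreasing lengthscale satisfies $\E[F(\theta_T)]\to F^\ast$. The theorem gives no rate, and it requires $\sqrt m\ge\log(T+1)\sum_{t\le T}\gamma_t^{3/5}$, where $\gamma_t$ are the step sizes. It also assumes that two inequalities hold at every iterate: a \emph{gradient-dominance} condition and a \emph{projection-residual} condition. Both involve the unknown $\Qb$, and \citet{kang2026} list both as limitations. This raises the following question.
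\begin{center}
\emph{Can global convergence of PGD, with a rate, be deduced from properties of the model\\ rather than assumed properties of the trajectory?}
\end{center}

We first show that a form of gradient dominance holds automatically. Theorem~\ref{thm:loj} bounds the Wasserstein gradient of the squared MMD from below in terms of the MMD, for an arbitrary target, as long as the distribution being optimized is non-degenerate. For such models the gradient-dominance condition can therefore be deleted (Theorem~\ref{thm:conv}). The same theorem removes the coupling between $m$ and $T$, and it allows constant step sizes. Theorem~\ref{thm:rate} then gives non-asymptotic rates, including $O(T^{-2}+m^{-1})$ under the two original conditions.

Our analysis also shows that, for non-degenerate models, the projection-residual condition forces $F^\ast=0$. It thus excludes the contaminated targets for which minimum MMD estimators are designed. Theorems~\ref{thm:anneal} and~\ref{thm:moment} cover such targets and assume nothing about the trajectory. They give linear convergence to the exact global minimizer, up to an error $O(m^{-1})$, under a condition on the cumulants of the model. The condition holds for location--scatter families with an arbitrary base distribution having four moments, and for the Gaussian mixture that motivates \citet{kang2026}.

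\vspace{1mm}
\textbf{Notations:}
We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\Bb_r$ for the closed ball of radius $r$ about the origin, and $|E|$ for the Lebesgue measure of a set $E$. The norm and inner product of $L_2^d(\mu)$, the space of square-integrable $\R^d$-valued functions, are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$. The characteristic function of $\Pb$ is $\varphi_\Pb$. The empirical distribution of the data is $\Qm$, and $\epsilon_m:=\mmd_\ell(\Qm,\Qb)$. The letters $c$ and $K$ denote positive deterministic constants, which may change from line to line and never depend on $t$, $T$ or $m$.

\section{Background \& Related Work}

This section fixes the kernels and describes the results closest to ours.

\vspace{1mm}
\textbf{Maximum mean discrepancy.}
We use the same kernels as \citet{kang2026}.

\begin{ass}[Kernel]\label{ass:kernel}
The kernel is $k_\ell(x,y)=\int e^{i\omega^\top(x-y)}S_\ell(\omega)\,\dd\omega$ with $S_\ell(\omega)=\ell^dS(\ell\omega)$. Here $S$ is the probability density proportional to $e^{-\|\omega\|^2/2}$ (Gaussian kernel), or to $(1+\|\omega\|^2/(2s))^{-s-d/2}$ with $s>1$ (Mat\'ern kernel).
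\end{ass}

Let $c_k^2:=\int\omega_1^2S(\omega)\,\dd\omega$, which equals $1$ and $s/(s-1)$ respectively. Every element $h$ of the reproducing kernel Hilbert space $\calH_\ell$ can be written as
\begin{equation}\label{eq:fourier}
h(x)=\int e^{i\omega^\top x}\,\tilde h(\omega)S_\ell(\omega)\,\dd\omega,\qquad \|h\|_{\calH_\ell}=\|\tilde h\|_{L_2(S_\ell)};
\end{equation}
see \citet[Chapter~10]{wendland2005}. The witness function is $f_{\ell,\Pb,\Qb}=\int k_\ell(x,\cdot)\,\dd(\Pb-\Qb)(x)$, and the MMD is its norm \citep{gretton2012}:
\[
\mmd_\ell^2(\Pb,\Qb)=\|f_{\ell,\Pb,\Qb}\|_{\calH_\ell}^2=\int f_{\ell,\Pb,\Qb}\,\dd(\Pb-\Qb)=\|\varphi_\Pb-\varphi_\Qb\|_{L_2(S_\ell)}^2 .
\]

\vspace{1mm}
\textbf{Computing minimum MMD estimators.}
\citet{cherief2022} analyse stochastic gradient descent when $F$ is convex. \citet{alon2021} use closed-form expressions to exclude spurious local minima in three well-specified Gaussian models. They also note that a large lengthscale makes the Gaussian location problem convex on a given ball. \citet{logarajah2026} study weighted atomic measures on the line, and use zero counting to exclude poor local minima when there are many atoms. These two papers describe population landscapes, whereas we bound the error of an algorithm run on a finite sample.

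\vspace{1mm}
\textbf{MMD gradient flow.}
The MMD flow moves $\Pb$ along $-\nabla f_{\ell,\Pb,\Qb}$, so its progress is governed by $\|\nabla f_{\ell,\Pb,\Qb}\|_\Pb^2$. \citet{arbel2019} bound this quantity below by a multiple of $\mmd_\ell^4(\Pb,\Qb)$, assuming that the weighted negative Sobolev norm $\|\Pb-\Qb\|_{\dot H^{-1}(\Pb)}$ stays bounded. That norm can be infinite, for instance when the supports are separated. Recent work treats Sobolev and Riesz kernels on the torus \citep{chizat2026}, uniform targets \citep{lin2026} and energy kernels \citep{rosenzweig2026}. These results concern the nonparametric flow.

\section{Gradient Dominance for the Nonparametric Objective}

In this section we bound $\|\nabla f_{\ell,\Pb,\Qb}\|_\Pb$ from below. Some restriction on $\Pb$ is needed, because this norm vanishes when $\Pb=\delta_0$ and $\Qb$ is symmetric. The following one does not involve $\Qb$.

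\begin{ass}[Non-degeneracy]\label{ass:nd}
The family $\calM$ of probability measures on $\R^d$ is tight, and the following holds.
\begin{itemize}
\item For the Gaussian kernel, there are $R,b>0$ such that each $\Pb\in\calM$ satisfies $\Pb\ge w(x)\,\dd x$ for some function $w$ with $0\le w\le\mathbf 1_{\Bb_R}$ and $\int w\ge b$.
\item For the Mat\'ern kernel, $\inf_{\Pb\in\calM}\Pb(B)>0$ for every open ball $B$.
\end{itemize}
\end{ass}

For the Gaussian kernel, every tight family with uniformly bounded densities qualifies. So does the g-and-k family on the compact parameter set of \citet{kang2026}. Indeed, its generator is a function of a standard normal variable that is uniformly Lipschitz on $[0,1]$, and it maps $[0,1]$ onto a uniformly bounded interval of length at least $0.02$. On that interval $\Pb_\theta$ dominates a fixed multiple of Lebesgue measure.

\begin{theorem}[\L{}ojasiewicz inequality for the MMD]\label{thm:loj}
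Let Assumptions~\ref{ass:kernel} and~\ref{ass:nd} hold, and let $\Qb$ be any probability measure on $\R^d$.
\begin{enumerate}
\item[(i)] For every $\eta>0$ there is $\psi(\eta)>0$ such that $\|\nabla f_{\ell,\Pb,\Qb}\|_\Pb\ge\psi(\eta)$ for all $\Pb\in\calM$ with $\mmd_\ell^2(\Pb,\Qb)\ge\eta$.
\item[(ii)] Suppose that the kernel is Gaussian, and that $\Qb$ and all $\Pb\in\calM$ are supported in one ball. For every $\alpha>2$ there is $C>0$ such that
\begin{equation}\label{eq:loj}
\|\nabla f_{\ell,\Pb,\Qb}\|_\Pb^2\ge C\big(\mmd_\ell^2(\Pb,\Qb)\big)^\alpha\qquad\text{for all }\Pb\in\calM .
\end{equation}
\item[(iii)] The threshold $2$ is sharp. For the Gaussian kernel and every $\alpha<2$, Eq.~\eqref{eq:loj} fails when $\Qb$ is uniform on $[0,1]$ and $\calM$ consists of the densities on $[0,1]$ with values in $[1/2,3/2]$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:loj} contains the proof. Part (ii) comes arbitrarily close to the exponent of \citet{arbel2019} and requires no overlap between $\Pb$ and $\Qb$. The reason is that Gaussian witness functions are analytic, so a gradient that is small on a set of positive measure is small on every ball. We quantify this by combining Taylor's theorem with a Remez inequality, which is a classical route to propagation of smallness.

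\section{Parametric MMD Descent without Gradient Dominance}\label{sec:param}

We now turn to models $\Pb_\theta=(G_\theta)_\#\rho$, where $\rho$ is a latent distribution and $\Theta$ is closed and convex. The next assumption is Assumption~2 of \citet{kang2026} with renamed constants.

\begin{ass}[Regularity of $G_\theta$]\label{ass:G}
The map $\theta\mapsto G_\theta(z)$ is twice continuously differentiable. There are $B_0,B_1,B_2>0$ such that $\E_{z\sim\rho}\|\nabla_\theta^jG_\theta(z)\|^2\le B_j^2$ for $j=0,1,2$ and all $\theta\in\Theta$.
\end{ass}

Let $A_\theta:\R^p\to L_2^d(\rho)$ be the Jacobian, $A_\theta u=\sum_ju_j\partial_{\theta_j}G_\theta$. Fix deterministic step sizes $\gamma_t>0$ and lengthscales $\ell_0\ge\ell_1\ge\dots\ge\ell$. We use three vector fields at the iterate $\theta_t$:
\[
g_t=\nabla f_{\ell,\Pb_{\theta_t},\Qb}\circ G_{\theta_t},\qquad
\tilde g_t=\nabla f_{\ell_t,\Pb_{\theta_t},\Qb}\circ G_{\theta_t},\qquad
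\hg_t=\nabla f_{\ell_t,\Pb_{\theta_t},\Qm}\circ G_{\theta_t}.
\]
Only $\hg_t$ is available to the algorithm. The PGD step is $\theta_{t+1}=\theta_t-\gamma_t\Delta_t$, where
\begin{equation}\label{eq:pgd}
\Delta_t=\arg\min\big\{\|\hg_t-A_{\theta_t}u\|_\rho^2+\lambda_t\|u\|^2:\ \theta_t-\gamma_tu\in\Theta\big\},
\end{equation}
and $\Delta_t=0$ if $\hg_t=0$. The unconstrained minimizer $(A_{\theta_t}^\ast A_{\theta_t}+\lambda_t\Id)^{-1}A_{\theta_t}^\ast\hg_t$ is the update of \citet{kang2026}, whose proof treats the case in which it stays in $\Theta$. If it does not, we say that the constraint is \emph{active}, and Eq.~\eqref{eq:pgd} projects it in the norm of the preconditioner.

We call step $t$ \emph{admissible} if, for a fixed constant $\bar\lambda$,
\begin{equation}\label{eq:adm}
\gamma_t\le\bar\gamma:=\frac{\ell^2}{12c_k^2},\qquad 2B_2\gamma_t\|\hg_t\|_\rho\le\lambda_t\le\bar\lambda .
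\end{equation}
Since $\|\hg_t\|_\rho\le\sqrt2c_k/\ell$, constant choices of $\gamma_t$ and $\lambda_t$ are allowed. The schedule of \citet{kang2026} has $\gamma_t\to0$ and $\lambda_t\asymp\gamma_t^{2/5}$, so it is admissible from some deterministic time on.

We next state their two trajectory-wise conditions. Each is understood to hold almost surely for all $t<T$, with constants that do not depend on $T$ or $m$.

\begin{ass}[Projection residual]\label{ass:res}
There are $\fR\in[0,1)$, $\calU<\infty$ and vectors $u_t$ such that $\|\tilde g_t-A_{\theta_t}u_t\|_\rho\le\fR\|\tilde g_t\|_\rho$ and $\|u_t\|\le\calU$. If the constraint is active at step $t$, then also $\theta_t-\gamma_tu_t\in\Theta$.
\end{ass}

The gradient-dominance condition is
\begin{equation}\label{eq:gd}
\|g_t\|_\rho^2\ge C\,\big(F(\theta_t)-F^\ast\big).
\end{equation}
Their version carries a factor $(\ell_t/\ell)^d\in[1,(\ell_0/\ell)^d]$ on the left, which only changes $C$.

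Finally, for a differentiable function $H$ on a compact $\Theta$, let $\gap(H,\theta):=\max_{\theta'\in\Theta}\nabla H(\theta)^\top(\theta-\theta')$. We call $\theta$ \emph{stationary} for $H$ if $\gap(H,\theta)=0$.

\begin{theorem}[Global convergence of PGD]\label{thm:conv}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:G} hold. Suppose that $\ell_t\to\ell$, that $\sum_t\gamma_t=\infty$, and that all steps after some deterministic time are admissible. Suppose also that one of the following holds:
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:res} holds, and $\{\Pb_\theta:\theta\in\Theta\}$ satisfies Assumption~\ref{ass:nd};
\item[(b)] Assumption~\ref{ass:res} and Eq.~\eqref{eq:gd} hold;
\item[(c)] $\Theta$ is compact, and every stationary point of $F$ is a global minimizer.
\end{enumerate}
Then $\E[F(\theta_T)]\to F^\ast$ as $\min\{T,m\}\to\infty$. In case (a), moreover, $F^\ast=0$.
\end{theorem}

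Case (b) contains both parts of Theorem~4.6 of \citet{kang2026} and imposes no relation between $m$ and $T$. Case (a) dispenses with gradient dominance. It does not need the model to be identifiable or $\Theta$ to be compact.

\begin{rem}[The residual condition excludes misspecification]
By the last assertion of Theorem~\ref{thm:conv}, Assumption~\ref{ass:res} cannot hold for arbitrarily large $T$ and $m$ when the model is non-degenerate and $F^\ast>0$. The misspecified case of the earlier theorem therefore does not reach such models. Case (c) and Section~\ref{sec:anneal} do.
\end{rem}

To obtain rates, we take the smallest admissible ridge parameter. Damping in proportion to the residual is a familiar device for the Levenberg--Marquardt method \citep{fan2005}.

\begin{theorem}[Non-asymptotic rates]\label{thm:rate}
Let Assumptions~\ref{ass:kernel}, \ref{ass:G} and~\ref{ass:res} hold. Take $\lambda_t=2B_2\gamma_t\|\hg_t\|_\rho$, and let $\ell_t=\ell$ for all $t\ge t_0$, with $t_0$ fixed. The following bounds hold for all $T,m\ge1$.
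\begin{enumerate}
\item[(i)] \textbf{With gradient dominance.} Suppose that Eq.~\eqref{eq:gd} holds, and take $\gamma_t=\min\{\bar\gamma,\kappa/(t+1)\}$ with $\kappa$ large enough. Then
\[
\E[F(\theta_T)]-F^\ast\le K\big(T^{-2}+m^{-1}\big).
\]
If $F^\ast=0$, this bound also holds for every constant step size $\gamma\le\bar\gamma$.
\item[(ii)] \textbf{Without gradient dominance, bounded supports.} Suppose that the model and $\Qb$ satisfy the hypotheses of Theorem~\ref{thm:loj}(ii). For every constant step size $\gamma\le\bar\gamma$ and every $\nu<1/2$,
\[
\E[F(\theta_T)]\le K\big(T^{-\nu}+m^{-\nu}\big).
\]
\item[(iii)] \textbf{Without gradient dominance, identifiable models.} Suppose that the model contains $\Qb$ and satisfies Assumption~\ref{ass:nd} and Assumption~\ref{ass:id} below. For every constant step size $\gamma\le\bar\gamma$,
\[
\E[F(\theta_T)]\le K\big(e^{-cT}+m^{-1}\big).
\]
\end{enumerate}
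\end{theorem}

\begin{ass}[Identifiability]\label{ass:id}
The set $\Theta$ is compact with non-empty interior. For every $\ell'>0$ there is $\sigma>0$ such that $\mmd_{\ell'}(\Pb_\theta,\Pb_{\theta'})\ge\sigma\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.
\end{ass}

The term $m^{-1}$ cannot be improved by any estimator. Already in the Gaussian location model, two means at distance $m^{-1/2}$ cannot be reliably distinguished, and their squared MMD is of order $m^{-1}$.

Both theorems are proved in Appendix~\ref{app:param}; we outline the key step here. \citet{kang2026} compare each PGD step with a nonparametric step, which costs errors of order $\gamma_t^{6/5}$ and $\gamma_t^{3/5}m^{-1/2}$. We instead measure progress by the decrease $D_t\ge0$ that $\Delta_t$ achieves in the least-squares problem~\eqref{eq:pgd}, and prove
\[
F(\theta_{t+1})\le F(\theta_t)-\gamma_tD_t+4\gamma_t\|g_t-\hg_t\|_\rho^2 .
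\]
The sampling error enters squared and is not amplified by $\lambda_t^{-1}$. This is what decouples $m$ from $T$. The passage from such an inequality to a rate is the usual Polyak--\L{}ojasiewicz argument \citep{karimi2016}.

\section{Parametric MMD Descent without Trajectory-wise Conditions}\label{sec:anneal}

In this section we also remove Assumption~\ref{ass:res}. Some property of the model must take its place. For example, if $\Pb_\theta=\calN(\mu(\theta),\Id)$ for a curve $\mu$, then the Gaussian MMD to $\Pb_{\theta^\circ}$ is an increasing function of $\|\mu(\theta)-\mu(\theta^\circ)\|$. A spurious local minimum of this distance is then present at every lengthscale.

Call a lengthscale $L$ \emph{benign} if, for every $\theta^\circ\in\Theta$, the only stationary point of $\theta\mapsto\mmd_L^2(\Pb_\theta,\Pb_{\theta^\circ})$ is $\theta^\circ$. This property depends only on the model and the kernel. It is necessary if PGD at the fixed lengthscale $L$ is to recover every exactly known $\Pb_{\theta^\circ}$ from every start, because stationary points are fixed by Eq.~\eqref{eq:pgd}. The next theorem shows that a finite stay at benign lengthscales is enough, whatever the landscape at the final lengthscale $\ell$.

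\begin{theorem}[Global linear convergence under misspecification]\label{thm:anneal}
Let Assumptions~\ref{ass:kernel}, \ref{ass:G} and~\ref{ass:id} hold, with $s>2$ in the Mat\'ern case. Let $\ell\le L\le\ell_0$, and suppose that every lengthscale in $[L,\ell_0]$ is benign. Then there are $\tau,\varepsilon_0,c,K>0$, depending only on the model, the kernel, $\ell$, $L$, $\ell_0$ and $\bar\lambda$, with the following property.

Let $\Qb$ be any distribution with $F^\ast\le\varepsilon_0$. Run PGD from any $\theta_0\in\Theta$ with admissible steps, such that $\ell_t=\ell$ for $t\ge t_0$ and $\sum_{t<t_0:\,\ell_t\ge L}\gamma_t\ge\tau$. Then $F$ has a unique minimizer $\theta^\ast$, and for all $T\ge t_0$ and $m\ge1$,
\[
\E\big[F(\theta_T)-F^\ast+\|\theta_T-\theta^\ast\|^2\big]\le K\exp\Big(-c\sum_{t=t_0}^{T-1}\gamma_t\Big)+\frac Km .
\]
\end{theorem}

Appendix~\ref{app:anneal} contains the proof. The theorem covers every target $\Qb=(1-\varepsilon)\Pb_\theta+\varepsilon\mathbb H$ with $2\varepsilon^2\le\varepsilon_0$ and arbitrary outlier distribution $\mathbb H$. It also covers the schedule $\ell_t=\max\{\ell,\ell_0\eta^t\}$ recommended by \citet{kang2026}, when $\ell_0>L$, $\sum_t\gamma_t=\infty$ and $\eta$ is close enough to $1$.

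It remains to find benign lengthscales. Let $\calC(\theta)=(\calC_1(\theta),\dots,\calC_r(\theta))$ be the first $r$ cumulant tensors of $\Pb_\theta$. Moment tensors may be used instead throughout.

\begin{theorem}[Large lengthscales are benign]\label{thm:moment}
Let $r\ge1$, and let Assumptions~\ref{ass:kernel} and~\ref{ass:G} hold, with $s>r+1$ in the Mat\'ern case. Let $\Theta$ be compact with non-empty interior, and let $\sup_\theta\E_\rho\|G_\theta\|^{2r}<\infty$. Suppose that $\calC(\Theta)$ is convex, and that
\[
\|\theta-\theta'\|\le K\|\calC(\theta)-\calC(\theta')\|\qquad\text{for all }\theta,\theta'\in\Theta .
\]
Then Assumption~\ref{ass:id} holds, and there is $L_\ast$ such that every $L\ge L_\ast$ is benign. In particular, Theorem~\ref{thm:anneal} applies for every $\ell>0$ with $L=\max\{\ell,L_\ast\}$.
\end{theorem}

Appendix~\ref{app:moment} contains the proof. It is well known that expanding the kernel turns the MMD into a comparison of moments \citep{li2015,song2026}. \citet{katsevich2020} use an analogous expansion to study the likelihood of noisy mixtures, and solving a smoothed problem first is the principle of graduated optimization \citep{hazan2016}. Our proof needs a version of the expansion with small \emph{relative} error, uniformly over pairs of parameters; see Eq.~\eqref{eq:iso}.

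\begin{example}[Models covered by Theorem~\ref{thm:moment}]\leavevmode
\begin{enumerate}
\item[(a)] \emph{Location families.} Let $G_\theta(z)=\theta+z$, where $\rho$ has a finite second moment. Take $r=1$.
\item[(b)] \emph{Location--scatter families.} Let $G_{\mu,V}(z)=\mu+Vz$, where $\rho$ is any distribution with mean zero, identity covariance and finite fourth moment. Let $\mu$ range over a convex body, and $V$ over the symmetric matrices with spectrum in $[v_-,v_+]\subset(0,\infty)$. For $r=2$ we have $\calC=(\mu,V^2)$. The range of $V^2$ is the convex set $\{v_-^2\Id\preceq\Sigma\preceq v_+^2\Id\}$, on which the square root is Lipschitz.
\item[(c)] \emph{The mixture in Figure~1 of \citet{kang2026}.} Let $\Pb_\theta=\frac12\calN(-\mu,\sigma_1^2)+\frac12\calN(\mu,\sigma_2^2)$, where $\mu\ne0$ is known and $\theta=(\sigma_1,\sigma_2)$ ranges over a compact rectangle in $(0,\infty)^2$. For $r=3$,
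\[
\calC=\big(0,\ \mu^2+\tfrac12(\sigma_1^2+\sigma_2^2),\ \tfrac32\mu(\sigma_2^2-\sigma_1^2)\big),
\]
which is an injective affine function of $(\sigma_1^2,\sigma_2^2)$.
\end{enumerate}
\end{example}

\begin{rem}[The lengthscale schedule is needed]
Take the Gaussian kernel and the location family with $\rho=\frac12\calN(-R,1)+\frac12\calN(R,1)$, $\Theta=[-3R,3R]$ and $\Qb=\Pb_0$. With $\phi(x)=e^{-x^2/(2\ell^2+4)}$,
\[
F(\theta)=\mathrm{const}-c\,\big[2\phi(\theta)+\phi(\theta-2R)+\phi(\theta+2R)\big].
\]
For large $R$ this function has a spurious local minimum near $2R$. With the exact target and the fixed lengthscale $\ell$, PGD started there never moves. With a decreasing lengthscale, PGD converges from every start by Theorems~\ref{thm:anneal} and~\ref{thm:moment}.
\end{rem}

\section{Conclusions, Limitations and Future Work}

We have shown that PGD converges globally on non-degenerate models without a gradient-dominance hypothesis, and we have given rates in which the sample size and the number of iterations are decoupled. For models identified by cumulants with a convex range, no hypothesis on the trajectory is needed at all.

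Several limitations remain. Some of our constants come from compactness arguments and may deteriorate quickly with the dimension. This includes the tolerated misspecification $\varepsilon_0$. As in \citet{kang2026}, expectations over $\rho$ are taken to be exact. We do not know whether the rate $T^{-2}$ is optimal. We also do not know whether the g-and-k, Lotka--Volterra and toggle-switch models have benign lengthscales, and deciding this is a natural next step.

\newpage
\appendix
\numberwithin{equation}{section}
\section*{\centering Appendices}

Appendix~\ref{app:loj} proves the \L{}ojasiewicz inequality, and Appendix~\ref{app:param} proves the results of Section~\ref{sec:param}. Appendices~\ref{app:anneal} and~\ref{app:moment} prove those of Section~\ref{sec:anneal}. Appendix~\ref{app:aux} collects the elementary estimates on the kernel and the generator that are used throughout.

\section{Proof of Theorem~\ref{thm:loj}}\label{app:loj}

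We use the multivariate Remez inequality of \citet{bg1973}. If $V\subset\R^d$ is a convex body, $E\subseteq V$ has positive measure, and $\pi$ is a real polynomial of degree at most $n$, then
\begin{equation}\label{eq:remez}
\sup_V|\pi|\le\big(4d|V|/|E|\big)^n\sup_E|\pi| .
\end{equation}

\begin{lem}[Propagation of smallness]\label{lem:small}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:nd} hold.
\begin{enumerate}
\item[(a)] For the Gaussian kernel and each $r\ge R$, there is $K_r\geq 1$ such that, for all $h\in\calH_\ell$, $\Pb\in\calM$ and integers $n\ge1$,
\[
\sup_{\Bb_r}\|\nabla h\|\le K_r^n\big(\|\nabla h\|_\Pb+n^{-n/2}\|h\|_{\calH_\ell}\big).
\]
\item[(b)] For either kernel, let $(h_j)$ be bounded in $\calH_\ell$, let $\Pb_j\in\calM$, and suppose that $\|\nabla h_j\|_{\Pb_j}\to0$. Then $h_j-h_j(0)\to0$ locally uniformly.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $a=\|\nabla h\|_\Pb$ and $E=\{x\in\Bb_R:\|\nabla h(x)\|^2\le2a^2/b\}$. Since $\int\|\nabla h\|^2w\le a^2$, Markov's inequality gives $\int_{\Bb_R\setminus E}w\le b/2$. Hence $|E|\ge\int_Ew\ge b/2$.

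Fix a unit vector $e$, and let $\pi$ be the Taylor polynomial of $\partial_eh$ at $0$ of degree $n-1$. For any unit vector $v$, Eq.~\eqref{eq:fourier} and H\"older's inequality give
\[
|\partial_v^n\partial_eh|\le\|h\|_{\calH_\ell}\,\ell^{-n-1}\sqrt{(2n+1)!!}\le\|h\|_{\calH_\ell}\,\ell^{-n-1}\sqrt{3^nn!}.
\]
Taylor's theorem and $n!\ge(n/3)^n$ then give
\[
\sup_{\Bb_r}|\partial_eh-\pi|\le\zeta:=\ell^{-1}(3r/\ell)^nn^{-n/2}\|h\|_{\calH_\ell}.
\]
In particular $\sup_E|\pi|\le a\sqrt{2/b}+\zeta$. By Eq.~\eqref{eq:remez} with $V=\Bb_r$,
\[
\sup_{\Bb_r}|\partial_eh|\le\big(8d|\Bb_r|/b\big)^n\big(a\sqrt{2/b}+\zeta\big)+\zeta .
\]
Taking the supremum over $e$ proves (a).

(b) The functions $h_j$ are uniformly Lipschitz, so it suffices to show that $\nabla h_j\to0$ pointwise. For the Gaussian kernel, let $j\to\infty$ and then $n\to\infty$ in (a). For the Mat\'ern kernel, Eq.~\eqref{eq:fourier} gives
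\[
\|\nabla h_j(x)-\nabla h_j(y)\|^2\le\|h_j\|_{\calH_\ell}^2\int\|\omega\|^2\,|e^{i\omega^\top(x-y)}-1|^2S_\ell(\omega)\,\dd\omega ,
\]
so the gradients are equicontinuous. If $\|\nabla h_j(x)\|\ge\eta>0$ along a subsequence, then $\|\nabla h_j\|\ge\eta/2$ on a fixed ball $B$ about $x$. Along that subsequence $\|\nabla h_j\|_{\Pb_j}^2\ge\frac{\eta^2}4\inf_{\Pb\in\calM}\Pb(B)>0$, which is a contradiction.
\end{proof}

\paragraph{Part (i).}
Suppose that the claim fails. Then there are $\Pb_j\in\calM$ with $\mmd_\ell^2(\Pb_j,\Qb)\ge\eta$ whose witness functions $f_j$ satisfy $\|\nabla f_j\|_{\Pb_j}\to0$. The functions $f_j-f_j(0)$ are uniformly bounded, and they tend to zero locally uniformly by Lemma~\ref{lem:small}(b). By tightness,
\[
\mmd_\ell^2(\Pb_j,\Qb)=\int\big(f_j-f_j(0)\big)\,\dd(\Pb_j-\Qb)\to0,
\]
which is a contradiction.

\paragraph{Part (ii).}
Let all supports lie in $\Bb_r$, with $r\ge R$. Write $f=f_{\ell,\Pb,\Qb}$, $a=\|\nabla f\|_\Pb$ and $y=\mmd_\ell^2(\Pb,\Qb)\le2$. By Lemma~\ref{lem:small}(a),
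\[
y=\int f\,\dd(\Pb-\Qb)\le2r\sup_{\Bb_r}\|\nabla f\|\le K^n\big(a+n^{-n/2}\big)\qquad\text{for all }n\ge1 .
\]
If $a=0$ this gives $y=0$, and the case $a\ge1$ is trivial. Otherwise let $n\ge2$ be the least integer with $n^{-n/2}\le a$, so that $(n-1)^{(n-1)/2}<1/a$. Put $\eta=1-2/\alpha>0$. There is $K_\eta$, independent of $n$, such that $K^n\le K_\eta(n-1)^{\eta(n-1)/2}\le K_\eta a^{-\eta}$. Therefore $y\le2K_\eta a^{2/\alpha}$, which is Eq.~\eqref{eq:loj}.

\paragraph{Part (iii).}
Compress the integral operator of $k_\ell$ to the mean-zero subspace of $L_2[0,1]$. The result is compact and strictly positive, so it has unit eigenfunctions $\phi$ with arbitrarily small eigenvalues $\mu>0$. On $[0,1]$, the function $\mu\phi$ equals $\int_0^1k_\ell(x,\cdot)\phi(x)\,\dd x$ minus its mean. Hence its Sobolev norms satisfy $\|\mu\phi\|_{H^n}\le K_n$ for every $n$. For $n>2$, Sobolev embedding and interpolation between $L_2$ and $H^n$ give
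\[
\|\mu\phi\|_{C^1}\le K\|\mu\phi\|_{H^2}\le K_n\mu^{1-2/n}.
\]
Let $N=\sup|\phi|$, so that $1\le N\le K_n\mu^{-2/n}$, and let $\Pb\in\calM$ have density $1+\phi/(2N)$. On $[0,1]$, its witness function is $\mu\phi/(2N)$ plus a constant. In the notation of part (ii), this gives $a\le K_n\mu^{1-2/n}$ and $y=\mu/(4N^2)\ge c_n\mu^{1+4/n}$. If $0\le\alpha<2$ and $n$ is large, then $a^2/y^\alpha\to0$ as $\mu\to0$. Negative $\alpha$ are excluded a fortiori. \qed

\section{Proofs of Theorems~\ref{thm:conv} and~\ref{thm:rate}}\label{app:param}

Write $a_t=\|g_t\|_\rho$ and $\ha_t=\|\hg_t\|_\rho$, and let $\hF_{\ell'}(\theta)=\mmd_{\ell'}^2(\Pb_\theta,\Qm)$. Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:fields}
\ha_t\le\sqrt2c_k/\ell,\qquad\|\tilde g_t-\hg_t\|_\rho\le K_0\epsilon_m,\qquad\|g_t-\hg_t\|_\rho\le\delta_t:=K_0(\epsilon_m+\ell_t-\ell).
\end{equation}
Define
\[
q_t(u):=2\langle\hg_t,A_{\theta_t}u\rangle_\rho-\|A_{\theta_t}u\|_\rho^2-\lambda_t\|u\|^2,\qquad D_t:=q_t(\Delta_t).
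\]
By Eq.~\eqref{eq:pgd}, $D_t$ is the maximum of $q_t$ over the feasible set $\{u:\theta_t-\gamma_tu\in\Theta\}$. In particular $D_t\ge q_t(0)=0$. If the constraint is not active, then $D_t$ is the maximum over $\R^p$. Assumptions~\ref{ass:kernel} and~\ref{ass:G} are in force throughout this appendix.

\begin{lem}[Descent lemma]\label{lem:descent}
Let step $t$ be admissible. Let $\ell'\ge\ell$, let $\Qb'$ be any distribution, and put $H(\theta)=\mmd_{\ell'}^2(\Pb_\theta,\Qb')$ and $g=\nabla f_{\ell',\Pb_{\theta_t},\Qb'}\circ G_{\theta_t}$. Then
\[
H(\theta_{t+1})\le H(\theta_t)-\gamma_tD_t+4\gamma_t\|g-\hg_t\|_\rho^2 .
\]
In particular, $\hF_{\ell_t}(\theta_{t+1})\le\hF_{\ell_t}(\theta_t)-\gamma_tD_t$.
\end{lem}

\begin{proof}
We may assume that $\ha_t>0$, and we drop the index $t$ where possible. Let $f=f_{\ell',\Pb_{\theta_t},\Qb'}$, $h=G_{\theta_{t+1}}-G_{\theta_t}$ and $\delta=\|g-\hg\|_\rho$. Expanding the squared norm and using Lemma~\ref{lem:kernel}(b), we get
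\begin{align*}
H(\theta_{t+1})-H(\theta_t)&=2\E_\rho\big[f(G_{\theta_t}+h)-f(G_{\theta_t})\big]+\mmd_{\ell'}^2(\Pb_{\theta_{t+1}},\Pb_{\theta_t})\\
&\le2\langle g,h\rangle_\rho+\frac{3c_k^2}{\ell^2}\|h\|_\rho^2
\le2\langle\hg,h\rangle_\rho+\frac{\|h\|_\rho^2}{2\gamma}+4\gamma\delta^2 .
\end{align*}
The last step uses $3c_k^2/\ell^2\le1/(4\gamma)$ and $2\delta\|h\|_\rho\le4\gamma\delta^2+\|h\|_\rho^2/(4\gamma)$.

Put $v=A_{\theta_t}\Delta$ and $w=\lambda\|\Delta\|^2$. Comparing $\Delta$ with $u=0$ in Eq.~\eqref{eq:pgd} gives $w\le\ha^2$. By Lemma~\ref{lem:gen}(a) and Eq.~\eqref{eq:adm}, we have $h=-\gamma v+e$ with
\[
\|e\|_\rho\le\frac{B_2\gamma^2w}{2\lambda}\le\frac{\gamma w}{4\ha}\le\frac{\gamma\sqrt w}4 .
\]
Consequently,
\[
2\langle\hg,h\rangle_\rho+\frac{\|h\|_\rho^2}{2\gamma}\le-2\gamma\langle\hg,v\rangle_\rho+\frac{\gamma w}2+\gamma\|v\|_\rho^2+\frac{\gamma w}{16}\le-\gamma D .\qedhere
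\]
\end{proof}

\begin{lem}[Lower bounds on $D_t$]\label{lem:gain}
Let step $t$ be admissible.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{ass:res} hold, and put $K_1=4K_0/(1-\fR)$. If $\ha_t>K_1\epsilon_m$, then $0<\|A_{\theta_t}u_t\|_\rho\le2\ha_t$ and
\[
D_t\ge\frac{(1-\fR)^2}{16}\min\Big\{\ha_t^2,\ \frac{\ha_t^4}{\lambda_t\|u_t\|^2}\Big\}.
\]
\item[(b)] For all $\theta'\in\Theta$ and $\beta\in[0,1/\bar\gamma]$,
\[
D_t\ge\beta\,\nabla\hF_{\ell_t}(\theta_t)^\top(\theta_t-\theta')-\beta^2(B_1^2+\bar\lambda)\|\theta_t-\theta'\|^2 .
\]
Hence, if $\Theta$ is compact, then for every $\chi>0$ there is $c(\chi)>0$ such that $\gap(\hF_{\ell_t},\theta_t)\ge\chi$ implies $D_t\ge c(\chi)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By Assumption~\ref{ass:res} and Eq.~\eqref{eq:fields},
\[
\|\hg_t-A_{\theta_t}u_t\|_\rho\le\fR\ha_t+2K_0\epsilon_m\le\tfrac{1+\fR}2\,\ha_t .
\]
This gives the bounds on $\|A_{\theta_t}u_t\|_\rho$. It also gives $2\langle\hg_t,A_{\theta_t}u_t\rangle_\rho-\|A_{\theta_t}u_t\|_\rho^2\ge\Gamma:=\frac{1-\fR}2\ha_t^2$. Let $\beta\in[0,1]$. If the constraint is active, then $\beta u_t$ is feasible by convexity. In either case
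\[
D_t\ge q_t(\beta u_t)\ge\beta\Gamma-\beta^2\lambda_t\|u_t\|^2 .
\]
The choice $\beta=\min\{1,\Gamma/(2\lambda_t\|u_t\|^2)\}$ gives $D_t\ge\beta\Gamma/2$, and the claim follows.

(b) Evaluate $q_t$ at the feasible vector $\beta(\theta_t-\theta')$ and use Lemma~\ref{lem:gen}. For the last assertion, take $\theta'$ attaining the gap, and take $\beta$ small in terms of $\chi$ and the diameter of $\Theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

Let $E_t=F(\theta_t)$ in case (a), and $E_t=F(\theta_t)-F^\ast$ in cases (b) and (c). Then $0\le E_t\le2$, and it suffices to prove that $\E[E_T]\to0$.

Fix $\eta>0$. We claim that there are deterministic $c_\eta,\varepsilon_\eta>0$ and $t_\eta$ such that, on the event $\{\epsilon_m\le\varepsilon_\eta\}$ and for $t_\eta\le t<T$, step $t$ is admissible and
\[
E_t>\eta\quad\Longrightarrow\quad D_t\ge c_\eta .
\]
Suppose that $E_t>\eta$. In case (a), Theorem~\ref{thm:loj}(i) gives $a_t\ge\psi(\eta)$. In case (b), Eq.~\eqref{eq:gd} gives $a_t\ge\sqrt{C\eta}$. In both cases, Eq.~\eqref{eq:fields} gives $\ha_t\ge a_t/2>K_1\epsilon_m$ when $\varepsilon_\eta$ is small and $t_\eta$ is large. The claim then follows from Lemma~\ref{lem:gain}(a), since $\lambda_t\|u_t\|^2\le\bar\lambda\,\calU^2$. In case (c), the continuous function $\gap(F,\cdot)$ has a positive lower bound on the compact set $\{F\ge F^\ast+\eta\}$. At $\theta_t$ it differs from $\gap(\hF_{\ell_t},\theta_t)$ by at most $2B_1\delta_t\operatorname{diam}\Theta$, so the claim follows from Lemma~\ref{lem:gain}(b).

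Now decrease $\varepsilon_\eta$ and increase $t_\eta$ until $4\delta_t^2\le\min\{c_\eta/2,\eta/\bar\gamma\}$ in the same range. Lemma~\ref{lem:descent} with $H=F$ gives
\[
E_{t+1}\le E_t-\tfrac12c_\eta\gamma_t\quad\text{if }E_t>\eta,\qquad\qquad E_{t+1}\le2\eta\quad\text{if }E_t\le\eta .
\]
Choose $T_\eta$ with $c_\eta\sum_{t=t_\eta}^{T_\eta-1}\gamma_t>4$, and let $T\ge T_\eta$. The first inequality shows that $E_t\le\eta$ for some $t\in[t_\eta,T_\eta]$. The two together show that $E_t\le2\eta$ from then on. By Markov's inequality and Lemma~\ref{lem:kernel}(a),
\[
\E[E_T]\le2\eta+\frac2{m\varepsilon_\eta^2}\qquad\text{for all }T\ge T_\eta .
\]
Since $\eta$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

We first show that identifiability improves the \L{}ojasiewicz exponent to $1$.

\begin{lem}[Identifiable models]\label{lem:pl}
Let the model satisfy Assumptions~\ref{ass:nd} and~\ref{ass:id}, and let $\Qb=\Pb_{\theta^\circ}$. There is $c>0$ such that, for all $\theta\in\Theta$ and $u\in\R^p$,
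\[
\|A_\theta u\|_\rho\ge c\|u\|,\qquad\|\nabla f_{\ell,\Pb_\theta,\Qb}\|_{\Pb_\theta}^2\ge cF(\theta).
\]
\end{lem}

\begin{proof}
Lemma~\ref{lem:kernel}(b) gives $\sigma\|\theta-\theta'\|\le c_k\ell^{-1}\|G_\theta-G_{\theta'}\|_\rho$. Differentiating proves the first bound at interior points, and it extends to $\Theta$ by continuity.

Write $f_\theta=f_{\ell,\Pb_\theta,\Qb}$. By Lemma~\ref{lem:gen}(b), the map $\theta\mapsto f_\theta\in\calH_\ell$ is differentiable. If the second bound fails, there are $\theta_j\ne\theta^\circ$ such that $h_j=f_{\theta_j}/\|f_{\theta_j}\|_{\calH_\ell}$ satisfies $\|\nabla h_j\|_{\Pb_{\theta_j}}\to0$. The vectors $(\theta_j-\theta^\circ)/\|f_{\theta_j}\|_{\calH_\ell}$ have norm at most $1/\sigma$. Along a subsequence they converge to some $u$, and $\theta_j$ converges to some $\bar\theta$.

If $\bar\theta\ne\theta^\circ$, then $h_j\to f_{\bar\theta}/\|f_{\bar\theta}\|_{\calH_\ell}$. If $\bar\theta=\theta^\circ$, then $h_j$ converges to the derivative of $f_\theta$ at $\theta^\circ$ in the direction $u$. In both cases the convergence is in norm, so the limit $h$ has norm $1$. By Lemma~\ref{lem:small}(b), $h$ is constant. By Eq.~\eqref{eq:fourier} and the Riemann--Lebesgue lemma, $h$ vanishes at infinity. Hence $h=0$, which is a contradiction.
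\end{proof}

All steps in Theorem~\ref{thm:rate} are admissible, because $\ha_t$ is bounded. Since $F\le2$, it suffices to treat large $T$. For $t\ge t_0$ we have $\delta_t=K_0\epsilon_m$. With $\lambda_t=2B_2\gamma_t\ha_t$, Lemma~\ref{lem:gain}(a) becomes
\begin{equation}\label{eq:cubic}
\ha_t>K_1\epsilon_m\quad\Longrightarrow\quad D_t\ge c\min\{\ha_t^2,\ \ha_t^3/\gamma_t\}.
\end{equation}

\paragraph{Part (i) with decreasing step sizes.}
If $\ha_t>\max\{K_1\epsilon_m,\gamma_t\}$, then Eq.~\eqref{eq:cubic} gives $D_t\ge c\ha_t^2$. Since $D_t\ge0$ always, we have $D_t\ge c\ha_t^2-K(\epsilon_m^2+\gamma_t^2)$ in every case. Also $\ha_t^2\ge a_t^2/2-\delta_t^2$. With $E_t=F(\theta_t)-F^\ast$, Lemma~\ref{lem:descent} and Eq.~\eqref{eq:gd} therefore give
\[
E_{t+1}\le(1-c_2\gamma_t)E_t+K_2\gamma_t(\epsilon_m^2+\gamma_t^2)\qquad\text{for }t_0\le t<T,
\]
where $c_2$ and $K_2$ do not depend on $\kappa$. Let $\kappa\ge3/c_2$, and choose $t_1\ge t_0$ such that $\gamma_t=\kappa/(t+1)\le1/c_2$ for $t\ge t_1$. Put $z_t=E_t-K_2\epsilon_m^2/c_2$, so that $z_{t+1}\le(1-c_2\gamma_t)z_t+K_2\gamma_t^3$.

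Let $K_3=\max\{K_2\kappa^3,2(t_1+1)^2\}$. We claim that $z_t\le K_3/(t+1)^2$ for $t_1\le t\le T$. This holds at $t_1$. If it holds at $t$, then with $n=t+1$,
\[
z_{t+1}\le\Big(1-\frac3n\Big)\frac{K_3}{n^2}+\frac{K_3}{n^3}=K_3\frac{n-2}{n^3}\le\frac{K_3}{(n+1)^2}.
\]
Taking expectations and using $\E[\epsilon_m^2]\le1/m$ proves the bound.

\paragraph{Constant step sizes.}
In each remaining case we have $a_t^2\ge CF(\theta_t)^\alpha$ for some $C>0$ and $\alpha\ge1$. In (i) with $F^\ast=0$, this is Eq.~\eqref{eq:gd} with $\alpha=1$. In (ii), it holds for every $\alpha>2$ by Theorem~\ref{thm:loj}(ii). In (iii), it holds with $\alpha=1$ by Lemma~\ref{lem:pl}.

Let $y_t=\hF_\ell(\theta_t)$. By Lemma~\ref{lem:descent}, $y_{t+1}\le y_t-\gamma D_t\le y_t$ for $t\ge t_0$. The triangle inequality gives $|\sqrt{y_t}-\sqrt{F(\theta_t)}|\le\epsilon_m$. Also $\epsilon_m^2\le2\epsilon_m^{2/\alpha}$, because $\epsilon_m^2\le2$.

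Suppose that $y_T>K_4\epsilon_m^{2/\alpha}$, where $K_4\ge8$. For $t_0\le t<T$ we then have $y_t\ge4\epsilon_m^2$. Hence $F(\theta_t)\ge y_t/4$ and
\[
a_t^2\ge C(y_t/4)^\alpha>C(K_4/4)^\alpha\epsilon_m^2 .
\]
If the constant $K_4$ is large enough, this implies $\ha_t\ge a_t/2>K_1\epsilon_m$. Since $\ha_t$ is bounded, Eq.~\eqref{eq:cubic} gives $D_t\ge c\ha_t^3$. Therefore $y_{t+1}\le y_t(1-cy_t^\zeta)$ with $\zeta=3\alpha/2-1$. From $(1-x)^{-\zeta}\ge1+\zeta x$ we get $y_{t+1}^{-\zeta}\ge y_t^{-\zeta}+c\zeta$, and so $y_T\le(c\zeta(T-t_0))^{-1/\zeta}$.

Whether or not the supposition holds, we conclude that
\[
F(\theta_T)\le2y_T+2\epsilon_m^2\le K\big((T-t_0)^{-2/(3\alpha-2)}+\epsilon_m^{2/\alpha}\big).
\]
By Jensen's inequality, $\E[\epsilon_m^{2/\alpha}]\le m^{-1/\alpha}$. Taking $\alpha=1$ completes (i), and taking $\alpha$ close to $2$ proves (ii).

In (iii), Lemmas~\ref{lem:gain}(a) and~\ref{lem:pl} give $\|u_t\|\le K\ha_t$ under the same supposition. Lemma~\ref{lem:gain}(a) then gives $D_t\ge c\ha_t^2\ge cy_t$, so $y_t$ decreases geometrically. Thus $F(\theta_T)\le K(e^{-c(T-t_0)}+\epsilon_m^2)$, and (iii) follows. \qed

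\section{Proof of Theorem~\ref{thm:anneal}}\label{app:anneal}

By Assumption~\ref{ass:id} at $\ell_0$ and Lemmas~\ref{lem:kernel} and~\ref{lem:gen}, there are $\sigma,K>0$ such that
\begin{equation}\label{eq:bilip}
\sigma\|\theta-\theta'\|\le\mmd_{\ell'}(\Pb_\theta,\Pb_{\theta'})\le K\|\theta-\theta'\|\qquad\text{for all }\ell'\in[\ell/2,\ell_0].
\end{equation}

\begin{lem}[Quadratic minorant at points of small loss]\label{lem:local}
There is $\eta_0>0$ with the following property. Let $\Qb'$ be any distribution, and let $H(\theta)=\mmd_\ell^2(\Pb_\theta,\Qb')$. If $H(\theta)\le\eta_0$, then
\[
H(\theta')\ge H(\theta)+\nabla H(\theta)^\top(\theta'-\theta)+\tfrac{\sigma^2}2\|\theta'-\theta\|^2\qquad\text{for all }\theta'\in\Theta .
\]
\end{lem}

\begin{proof}
Let $u=\theta'-\theta$, and let $\mathcal R$ be the remainder in Lemma~\ref{lem:gen}(b). The density $S_\ell$ has a finite fourth moment, so $\|\mathcal R\|_{L_2(S_\ell)}\le K\|u\|^2$. Expanding in $L_2(S_\ell)$ gives
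\begin{align*}
H(\theta')-H(\theta)-\nabla H(\theta)^\top u&=\mmd_\ell^2(\Pb_{\theta'},\Pb_\theta)+2\operatorname{Re}\langle\varphi_{\Pb_\theta}-\varphi_{\Qb'},\mathcal R\rangle_{L_2(S_\ell)}\\
&\ge\big(\sigma^2-2K\sqrt{H(\theta)}\big)\|u\|^2 .
\end{align*}
Take $\eta_0=(\sigma^2/(4K))^2$.
\end{proof}

Let $\theta^\ast$ be a minimizer of $F$, and put $\xi=\sup_{\ell'\in[\ell/2,\ell_0]}\mmd_{\ell'}(\Qm,\Pb_{\theta^\ast})$.

\paragraph{Step 1: a Lyapunov function for the whole schedule.}
By Eq.~\eqref{eq:bilip} and the triangle inequality,
\begin{equation}\label{eq:equiv}
c\big(\|\theta-\theta^\ast\|^2+\xi^2\big)\le\hF_{\ell'}(\theta)+\xi^2\le K\big(\|\theta-\theta^\ast\|^2+\xi^2\big)\qquad\text{for all }\ell'\in[\ell/2,\ell_0].
\end{equation}
In particular $\hF_{\ell/2}\le K(\hF_{\ell_t}+\xi^2)$. By Lemma~\ref{lem:kernel}(c), there is therefore a constant $K_5$ such that
\[
\hF_{\ell_{t+1}}+\xi^2\le\big(1+K_5(\ell_t-\ell_{t+1})\big)\big(\hF_{\ell_t}+\xi^2\big)\qquad\text{on }\Theta .
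\]
Define $W_t=e^{K_5\ell_t}(\hF_{\ell_t}(\theta_t)+\xi^2)$. The last display and Lemma~\ref{lem:descent} give
\begin{equation}\label{eq:lyap}
W_{t+1}\le e^{K_5\ell_t}\big(\hF_{\ell_t}(\theta_{t+1})+\xi^2\big)\le W_t-\gamma_tD_t .
\end{equation}
Moreover $W_0\le4e^{K_5\ell_0}$, and Eq.~\eqref{eq:equiv} gives $W_t\le K_6(\|\theta_t-\theta^\ast\|^2+\xi^2)$.

\paragraph{Step 2: benign lengthscales lead to a point of small loss.}
Choose $\varrho>0$ with $2K_6\varrho^2\le\eta_0$. Consider the function
\[
(\theta,\theta^\circ,\ell')\mapsto\gap\big(\mmd_{\ell'}^2(\Pb_{\cdot},\Pb_{\theta^\circ}),\theta\big)
\]
on the compact set where $\|\theta-\theta^\circ\|\ge\varrho$ and $\ell'\in[L,\ell_0]$. It is continuous by Lemma~\ref{lem:gen}(c), and it is positive because these lengthscales are benign. Let $2\chi>0$ be a lower bound for it.

Replacing the target $\Pb_{\theta^\ast}$ by $\Qm$ changes the gap by at most $K\xi$, by Lemmas~\ref{lem:kernel}(b) and~\ref{lem:gen}(c). Hence, by Lemma~\ref{lem:gain}(b), there is $\xi_0\in(0,\varrho]$ such that
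\[
\xi\le\xi_0,\quad\ell_t\ge L,\quad\|\theta_t-\theta^\ast\|\ge\varrho\qquad\Longrightarrow\qquad D_t\ge c(\chi).
\]
Fix $\tau>4e^{K_5\ell_0}/c(\chi)$, and suppose that $\xi\le\xi_0$. Since $W_{t_0}\ge0$, Eq.~\eqref{eq:lyap} and the condition on the schedule force $\|\theta_t-\theta^\ast\|<\varrho$ for some $t<t_0$. At that time $W_t\le\eta_0$. As $W_t$ is non-increasing, $\hF_\ell(\theta_t)\le\eta_0$ for all $t\ge t_0$.

\paragraph{Step 3: linear convergence at the final lengthscale.}
Still suppose that $\xi\le\xi_0$, and let $\widehat\theta$ minimize $\hF_\ell$ over $\Theta$. For $t\ge t_0$, Lemma~\ref{lem:local} gives
\[
\nabla\hF_\ell(\theta_t)^\top(\theta_t-\widehat\theta)\ge\hF_\ell(\theta_t)-\hF_\ell(\widehat\theta)+\tfrac{\sigma^2}2\|\theta_t-\widehat\theta\|^2 .
\]
Apply Lemma~\ref{lem:gain}(b) with $\theta'=\widehat\theta$ and $\beta=\min\{1/\bar\gamma,\ \sigma^2/(2B_1^2+2\bar\lambda)\}$. This gives $D_t\ge\beta(\hF_\ell(\theta_t)-\hF_\ell(\widehat\theta))$. By Lemma~\ref{lem:descent},
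\begin{equation}\label{eq:lin}
\hF_\ell(\theta_T)-\hF_\ell(\widehat\theta)\le2\exp\Big(-\beta\sum_{t=t_0}^{T-1}\gamma_t\Big).
\end{equation}

\paragraph{Step 4: from the sample to the population.}
By Lemma~\ref{lem:kernel}(d), we can choose $\varepsilon_0\in(0,\eta_0]$ such that $F^\ast\le\varepsilon_0$ and $\epsilon_m^2\le\varepsilon_0$ together imply $\xi\le\xi_0$. The point $\theta^\ast$ is stationary for $F$, so Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:growth}
F(\theta)-F^\ast\ge\tfrac{\sigma^2}2\|\theta-\theta^\ast\|^2\qquad\text{for all }\theta\in\Theta .
\end{equation}
In particular the minimizer is unique. Next, by Eqs.~\eqref{eq:bilip} and~\eqref{eq:growth},
\begin{align*}
F(\theta_T)-F^\ast&=\hF_\ell(\theta_T)-\hF_\ell(\theta^\ast)+2\big\langle f_{\ell,\Pb_{\theta_T},\Pb_{\theta^\ast}},f_{\ell,\Qm,\Qb}\big\rangle_{\calH_\ell}\\
&\le\hF_\ell(\theta_T)-\hF_\ell(\widehat\theta)+K\|\theta_T-\theta^\ast\|\,\epsilon_m\\
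&\le\hF_\ell(\theta_T)-\hF_\ell(\widehat\theta)+\tfrac12\big(F(\theta_T)-F^\ast\big)+K\epsilon_m^2 .
\end{align*}
On the event $\{\epsilon_m^2\le\varepsilon_0\}$, rearrange this inequality and apply Eq.~\eqref{eq:lin}. The complementary event has probability at most $1/(m\varepsilon_0)$, and $F\le2$ on it. Taking expectations bounds $\E[F(\theta_T)]-F^\ast$ as claimed, and Eq.~\eqref{eq:growth} then bounds $\E\|\theta_T-\theta^\ast\|^2$. \qed

\section{Proof of Theorem~\ref{thm:moment}}\label{app:moment}

Let $L\ge1$, and write $\|\cdot\|_S$ for the norm of $L_2(S)$. Put $\Phi(\theta)(\omega)=\varphi_{\Pb_\theta}(\omega/L)$, so that $\mmd_L(\Pb_\theta,\Pb_{\theta'})=\|\Phi(\theta)-\Phi(\theta')\|_S$. For a tuple $v=(v_1,\dots,v_r)$ of symmetric tensors of orders $1,\dots,r$, define
\[
(T_Lv)(\omega)=\sum_{j=1}^r\frac{i^j}{j!\,L^j}\langle v_j,\omega^{\otimes j}\rangle,\qquad|v|_L=\sum_{j=1}^rL^{-j}\|v_j\| .
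\]
The map $T_1$ is linear and injective on a finite-dimensional space, and $T_Lv=T_1((L^{-j}v_j)_j)$. Hence $c|v|_L\le\|T_Lv\|_S\le K|v|_L$. Here and below, the constants do not depend on $L$.

\paragraph{Step 1: the embedding is almost linear in the cumulants.}
Fix $\theta,\theta'\in\Theta$. Let $v=\calC(\theta')-\calC(\theta)$, and let $v'$ be the corresponding difference of moment tensors. The $j$-th moment equals the $j$-th cumulant plus a polynomial in the cumulants of lower order, and $\calC(\Theta)$ is bounded. Therefore $\|v_j'-v_j\|\le K\sum_{j'<j}\|v_{j'}\|$, which gives
\[
|v'-v|_L\le KL^{-1}|v|_L .
\]
The derivative of $y\mapsto e^{iy}-\sum_{j=0}^r(iy)^j/j!$ has modulus at most $|y|^r$. Hence
\[
\big|\big(\Phi(\theta')-\Phi(\theta)-T_Lv'\big)(\omega)\big|\le\frac{\|\omega\|^{r+1}}{L^{r+1}}\,\E_\rho\big[(\|G_\theta\|^r+\|G_{\theta'}\|^r)\,\|G_{\theta'}-G_\theta\|\big].
\]
By the Cauchy--Schwarz inequality and our hypotheses, the expectation is at most $K\|\theta'-\theta\|\le KL^r|v|_L$. The function $\|\omega\|^{r+1}$ belongs to $L_2(S)$; in the Mat\'ern case this is where $s>r+1$ is used. The two displays therefore give $\|\Phi(\theta')-\Phi(\theta)-T_Lv\|_S\le KL^{-1}|v|_L$. It follows that there is $L_\ast$ such that, for all $L\ge L_\ast$ and all $\theta,\theta'\in\Theta$,
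\begin{equation}\label{eq:iso}
\big\|\Phi(\theta')-\Phi(\theta)-T_L\big(\calC(\theta')-\calC(\theta)\big)\big\|_S\le\tfrac14\big\|T_L\big(\calC(\theta')-\calC(\theta)\big)\big\|_S .
\end{equation}
In particular $\mmd_L(\Pb_\theta,\Pb_{\theta'})\ge cL^{-r}\|\theta-\theta'\|$ for $L\ge L_\ast$. Lemma~\ref{lem:kernel}(a) gives a bound of the same form at every smaller lengthscale. This proves Assumption~\ref{ass:id}.

\paragraph{Step 2: there is no spurious stationary point.}
Let $L\ge L_\ast$ and $\theta\ne\theta^\circ$. Put $v=\calC(\theta^\circ)-\calC(\theta)$, $w=T_Lv\ne0$ and $e=\Phi(\theta^\circ)-\Phi(\theta)$. Since $\calC(\Theta)$ is convex, for each $\beta\in(0,1)$ there is $\theta_\beta\in\Theta$ with $\calC(\theta_\beta)=\calC(\theta)+\beta v$. This point satisfies $\|\theta_\beta-\theta\|\le K\beta\|v\|$. By Eq.~\eqref{eq:iso},
\[
\|e-w\|_S\le\tfrac14\|w\|_S,\qquad\|\Phi(\theta_\beta)-\Phi(\theta)-\beta w\|_S\le\tfrac\beta4\|w\|_S .
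\]
The first bound gives $\|w\|_S\le\frac43\|e\|_S$. Together they give
\[
\|\Phi(\theta^\circ)-\Phi(\theta_\beta)\|_S\le(1-\beta)\|e\|_S+\tfrac\beta2\|w\|_S\le(1-\beta/3)\|e\|_S .
\]
Thus $H=\mmd_L^2(\Pb_\cdot,\Pb_{\theta^\circ})$ satisfies $H(\theta_\beta)\le(1-\beta/3)H(\theta)$, with $H(\theta)>0$. If $\theta$ were stationary, differentiability would give $H(\theta_\beta)\ge H(\theta)-o(\beta)$ as $\beta\to0$. Hence $\theta$ is not stationary, and $L$ is benign. \qed

\section{Auxiliary Results}\label{app:aux}

\begin{lem}[Kernel estimates]\label{lem:kernel}
Let Assumption~\ref{ass:kernel} hold. The following statements hold uniformly over all distributions $\Pb$ and $\Qb$.
\begin{enumerate}
\item[(a)] We have $\mmd_{\ell'}^2(\Pb,\Qb)\le2$ and $\E[\epsilon_m^2]\le1/m$. If $\ell''\ge\ell'$, then $\mmd_{\ell''}^2(\Pb,\Qb)\le(\ell''/\ell')^d\mmd_{\ell'}^2(\Pb,\Qb)$.
\item[(b)] For $h\in\calH_{\ell'}$, $x\in\R^d$ and $X,Y\in L_2^d(\rho)$,
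\[
\|\nabla h(x)\|\le\frac{c_k}{\ell'}\|h\|_{\calH_{\ell'}},\quad\|\nabla^2f_{\ell',\Pb,\Qb}(x)\|_{\mathrm{op}}\le\frac{2c_k^2}{\ell'^2},\quad\mmd_{\ell'}(X_\#\rho,Y_\#\rho)\le\frac{c_k}{\ell'}\|X-Y\|_\rho .
\]
\item[(c)] For $\ell',\ell''\in[\ell,\ell_0]$ and $x\in\R^d$, we have $\|\nabla f_{\ell',\Pb,\Qb}(x)-\nabla f_{\ell'',\Pb,\Qb}(x)\|\le K|\ell'-\ell''|$ and
\[
\big|\mmd_{\ell'}^2(\Pb,\Qb)-\mmd_{\ell''}^2(\Pb,\Qb)\big|\le K|\ell'-\ell''|\,\mmd_{\ell/2}^2(\Pb,\Qb).
\]
\item[(d)] As $\mmd_\ell(\Pb,\Qb)\to0$, we have $\sup_{\ell'\in[\ell/2,\ell_0]}\mmd_{\ell'}(\Pb,\Qb)\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The first bound follows from $0\le k_{\ell'}\le1$. The second is the variance bound for an average of $m$ independent unit vectors in $\calH_\ell$. The third holds because $S$ is radially decreasing, so that $S_{\ell''}\le(\ell''/\ell')^dS_{\ell'}$.

(b) We have $\int(\omega^\top v)^2S_{\ell'}(\omega)\,\dd\omega=c_k^2\|v\|^2/\ell'^2$ for every $v\in\R^d$. The first two bounds follow by differentiating Eq.~\eqref{eq:fourier}, where $|\tilde h|\le2$ if $h$ is a witness function. The third follows from $|\varphi_{X_\#\rho}(\omega)-\varphi_{Y_\#\rho}(\omega)|^2\le\E_\rho[(\omega^\top(X-Y))^2]$.

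(c) For the Gaussian kernel, $\partial_{\ell'}\log S_{\ell'}(\omega)=d/\ell'-\ell'\|\omega\|^2$. For the Mat\'ern kernel, this derivative is bounded uniformly in $\omega$ and $\ell'\in[\ell,\ell_0]$. In both cases $|\partial_{\ell'}S_{\ell'}|\le KS_{\ell/2}$ for $\ell'\in[\ell,\ell_0]$, so $|S_{\ell'}-S_{\ell''}|\le K|\ell'-\ell''|S_{\ell/2}$. Integrate this bound against $2\|\omega\|$ and against $|\varphi_\Pb-\varphi_\Qb|^2$.

(d) By (a), it suffices to treat $\ell'=\ell/2$. For every $N>0$,
\[
\mmd_{\ell/2}^2(\Pb,\Qb)\le\Big(\sup_{\Bb_N}\frac{S_{\ell/2}}{S_\ell}\Big)\mmd_\ell^2(\Pb,\Qb)+4\int_{\|\omega\|>N}S_{\ell/2}(\omega)\,\dd\omega ,
\]
and the last term tends to zero as $N\to\infty$.
\end{proof}

\begin{lem}[Generator estimates]\label{lem:gen}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:G} hold. Let $\theta,\theta'\in\Theta$ and $u=\theta'-\theta$.
\begin{enumerate}
\item[(a)] We have $\|A_\theta\|_{\mathrm{op}}\le B_1$ and $\|A_{\theta'}-A_\theta\|_{\mathrm{op}}\le B_2\|u\|$. Moreover, $\|G_{\theta'}-G_\theta\|_\rho\le B_1\|u\|$ and $\|G_{\theta'}-G_\theta-A_\theta u\|_\rho\le\frac12B_2\|u\|^2$.
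\item[(b)] The remainder $\mathcal R(\omega)=\varphi_{\Pb_{\theta'}}(\omega)-\varphi_{\Pb_\theta}(\omega)-\E_\rho[i\,\omega^\top(A_\theta u)\,e^{i\omega^\top G_\theta}]$ satisfies
\[
|\mathcal R(\omega)|\le\min\big\{2B_1\|\omega\|\|u\|,\ \tfrac12\big(B_2\|\omega\|+B_1^2\|\omega\|^2\big)\|u\|^2\big\}.
\]
Hence $\theta\mapsto\varphi_{\Pb_\theta}\in L_2(S_{\ell'})$ is differentiable for every $\ell'>0$.
\item[(c)] For every distribution $\Qb'$,
\[
\nabla_\theta\mmd_{\ell'}^2(\Pb_\theta,\Qb')=2A_\theta^\ast\big(\nabla f_{\ell',\Pb_\theta,\Qb'}\circ G_\theta\big).
\]
For $\Qb'=\Pb_{\theta^\circ}$, this gradient is jointly continuous in $(\theta,\theta^\circ,\ell')\in\Theta^2\times[\ell,\ell_0]$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from Taylor's formula along the segment $[\theta,\theta']$ and Minkowski's integral inequality. The bound in (b) follows from (a) together with $|e^{iy}-1|\le|y|$ and $|e^{iy}-1-iy|\le y^2/2$. Dominated convergence then gives $\|\mathcal R\|_{L_2(S_{\ell'})}=o(\|u\|)$. The formula in (c) follows from (b), the chain rule and Fubini's theorem. Its continuity follows from (a) and Lemma~\ref{lem:kernel}(b) and~(c).
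\end{proof}

\end{document}
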